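\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Regret Bound for Scale-Free FTRL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Orabona and P\'al on
the regret of \textsc{SOLO FTRL}, for any closed convex decision set and any
non-negative strongly convex regularizer. The proof tracks the Euclidean
length of the sequence of loss norms with its largest entry deleted. With this
quantity, a single bound per round telescopes, and no case analysis, summation
lemma or convex duality is needed. The constants of the theorem improve from
$2.75$ and $3.5$ to $\sqrt{2}$ and $1$. The second of these is optimal.
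\end{abstract}

\section{Introduction}

In Online Linear Optimization (OLO), a learner picks points $w_1, w_2, \dots$
from a convex set $K$. After each pick it is shown a loss vector $\ell_t$ and
pays $\ip{\ell_t}{w_t}$. Its regret is the amount by which its total payment
exceeds that of a fixed point $u \in K$. The learner is \emph{scale-free} if
rescaling all loss vectors by one positive factor leaves its picks unchanged.

Orabona and P\'al~\cite{OP15,OP18} introduced \textsc{SOLO FTRL}, a scale-free
version of Follow The Regularized Leader (FTRL). Their main theorem says that,
with a non-negative $\lambda$-strongly convex regularizer $R$ on a set of
diameter $D \le \infty$, its regret is at most
\begin{equation}
\label{eq:original}
\left( R(u) + \frac{2.75}{\lambda} \right) \sqrt{\sum_{t=1}^T \|\ell_t\|_*^2}
+ 3.5 \min\left\{ \frac{\sqrt{T-1}}{\lambda}, D \right\}
\max_{t \le T} \|\ell_t\|_* \; .
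\end{equation}

The difficulty is the ``off-by-one'' issue~\cite{McMahan17}. The learning rate
of round $t$ is fixed before $\ell_t$ is seen, and $\ell_t$ may be far larger
than all earlier losses. The proof in~\cite{OP15,OP18} bounds each round in
two ways, using Fenchel conjugates and their Bregman divergences. It then sums
the minimum of the two bounds by means of two lemmas. One is proved by a case
analysis with a tuned threshold, and the other is the inverse-root-sum lemma
of Auer, Cesa-Bianchi and Gentile~\cite{ACG02}.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.9cm}|p{3.6cm}|p{4.8cm}|}
\hline
\textbf{Proof} & \textbf{Setting} & \textbf{Treatment of off-by-one} \\
\hline \hline
Orabona, P\'al~\cite{OP15,OP18} & Any norm and regularizer &
Two bounds per round, case analysis, two summation lemmas \\ \hline
Ahn et al.~\cite{AZKD24} & One dimension, quadratic &
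Clipping within the analysis \\ \hline
Nguyen~\cite{Nguyen25} & One dimension, quadratic &
Two bounds per round, case analysis \\ \hline
This paper & Any norm and regularizer &
Clipping within the analysis; the lag cancels by~\eqref{eq:key} \\ \hline
\end{tabular}
\caption{Selected analyses of \textsc{SOLO FTRL}.\label{table:proofs}}
\end{table}

Table~\ref{table:proofs} lists later analyses as well.
Nguyen~\cite{Nguyen25} and Xie et al.~\cite{XZZZ26} adapt the original
argument to quadratic regularizers in primal form. Another line of work starts
from Cutkosky's idea~\cite{Cutkosky19} of clipping each loss at the largest
norm seen before it, so that the parts cut off telescope. Van
Erven~\cite{vanErven21} runs FTRL on the clipped losses, which changes the
algorithm. The closest work to ours is that of Ahn, Zhang, Kook and
Dai~\cite[Theorem~A.1]{AZKD24}, who clip only within the analysis, in one
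dimension and with a quadratic regularizer. Zhao et al.~\cite{ZJCZ26} also
clip within the analysis, for a different FTRL algorithm.

We borrow clipping from these works. On its own it only makes the current loss
comparable to the past ones. One must still trade the lagging learning rate
for the current one, at the price of a constant factor, and then sum inverse
square roots. Our contribution is the observation that these steps are
unnecessary. Clipping a list of norms at its running maximum merely reorders
the list and replaces a largest entry by zero. The squares of the clipped
norms therefore add up to
\begin{equation}
\label{eq:key}
\sum_{s=1}^{t} \|\ell_s\|_*^2 - \max_{s \le t} \|\ell_s\|_*^2
\ \le \ \sum_{s=1}^{t-1} \|\ell_s\|_*^2 \; .
\end{equation}
So, measured against the clipped losses, the learning rate does not lag at
all. The square root of the left-hand side is a potential against which the
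regret telescopes directly, even in rounds where the learning rate is infinite.

Section~\ref{section:solo} proves~\eqref{eq:original} in this way, in full
generality and with smaller constants. The other two ingredients are known,
and we prove them in place. They are the usual telescoping of the FTRL
objective~\cite{McMahan17,Orabona19} and a bound on the distance between
consecutive predictions, which is essentially an estimate from~\cite{OP15}.
Section~\ref{section:lower} shows how far the constants can be lowered.
Appendix~\ref{section:ada} covers \textsc{AdaFTRL}, the other algorithm
of~\cite{OP15}. Neither is used in the main proof.

\section{Notation and Preliminaries}

The setting is that of~\cite{OP15}. The space $V$ is real and
finite-dimensional, with norm $\|\cdot\|$, and its dual $V^*$ has the dual
norm $\|\cdot\|_*$. The decision set $K \subseteq V$ is non-empty, closed and
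convex, with diameter $D \in [0,\infty]$. For losses $\ell_t \in V^*$,
predictions $w_t \in K$ and $u \in K$, let
$\Regret_T(u) = \sum_{t=1}^T \ip{\ell_t}{w_t - u}$. We write
$a_t = \|\ell_t\|_*$ and
$$
L_t = \sum_{s=1}^t \ell_s, \qquad
S_t = \sqrt{\sum_{s=1}^t a_s^2}, \qquad
M_t = \max_{s \le t} a_s, \qquad
B_t = \sqrt{S_t^2 - M_t^2} \; .
$$
All four quantities are zero for $t=0$.

\textbf{Convex Analysis.} For $\lambda > 0$, a convex function $R:K \to \R$ is
\emph{$\lambda$-strongly convex} if
$R(y) \ge R(x) + \ip{g}{y-x} + \frac{\lambda}{2}\|y-x\|^2$ whenever
$x,y \in K$ and $g$ is a subgradient of $R$ at $x$. Let $R$ also be lower
semi-continuous, and let $\theta \in V^*$. Then $\ip{\theta}{\cdot} + R$ has
compact sublevel sets, so it has a minimizer $x \in K$. Minimality says
precisely that $-\theta$ is a subgradient of $R$ at $x$. Hence
\begin{equation}
\label{eq:growth}
\ip{\theta}{y} + R(y) \ \ge \ \ip{\theta}{x} + R(x)
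+ \frac{\lambda}{2}\|y-x\|^2 \qquad \text{for all } y \in K ,
\end{equation}
and in particular $x$ is unique. We use no other fact about convexity.

\section{SOLO FTRL}
\label{section:solo}

For $t \ge 0$, \textsc{SOLO FTRL} predicts
$$
w_{t+1} = \argmin_{w \in K} \left( \ip{\theta_t}{w} + R(w) \right),
\qquad \text{where} \quad \theta_t = L_t / S_t
$$
and $0/0$ is read as $0$. Since $L_t = S_t \theta_t$, the point $w_{t+1}$
minimizes the FTRL objective
$$
F_t(w) = \ip{L_t}{w} + S_t R(w) \; .
$$
While $S_t = 0$ this objective vanishes, and the rule selects the minimizer of
$R$, as specified in~\cite{OP18}.

\begin{theorem}[Regret of \textsc{SOLO FTRL}]
\label{theorem:main}
Let $R:K \to \R$ be non-negative, lower semi-continuous and
$\lambda$-strongly convex. For every loss sequence, every $T \ge 1$ and every
$u \in K$,
$$
\Regret_T(u) \le \left( R(u) + \frac{\sqrt{2}}{\lambda} \right)
\sqrt{\sum_{t=1}^T \|\ell_t\|_*^2}
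+ \min\left\{ \frac{\sqrt{T-1}}{\lambda}, D \right\}
\max_{t \le T} \|\ell_t\|_* \; .
$$
In particular, the regret is at most~\eqref{eq:original}.
\end{theorem}

On a bounded set the regularizer can be rescaled to balance the terms. This
gives the next statement, whose counterpart in~\cite{OP15} has the constant
$13.3$. The calculation is in Appendix~\ref{section:corollary}.

\begin{corollary}[Bounded Decision Sets]
\label{corollary:bounded}
Let $f:K \to \R$ be non-negative, lower semi-continuous and $1$-strongly
convex, with $\rho = \sup_{v \in K} f(v) \in (0,\infty)$. With
$R = f/\sqrt{\rho}$, \textsc{SOLO FTRL} has
$\Regret_T(u) \le 4 \sqrt{\rho}\, S_T$ for all $u \in K$.
\end{corollary}

\subsection{Proof of Regret Bound for SOLO FTRL}

The following inequality between real numbers settles the off-by-one issue.

\begin{lemma}[Deleting the Largest Loss]
\label{lemma:delete}
For every $t \ge 1$ and $d \ge 0$,
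$$
a_t d - \frac{\lambda}{2} S_{t-1} d^2
\ \le \ \frac{B_t - B_{t-1}}{\lambda} + (M_t - M_{t-1})\, d \; .
$$
\end{lemma}

\begin{proof}
Let $b = \min\{a_t, M_{t-1}\}$. The numbers $b, M_t$ are the numbers
$a_t, M_{t-1}$ in some order. Comparing their sums and their sums of squares,
$$
a_t = b + (M_t - M_{t-1})
\qquad \text{and} \qquad
b^2 = B_t^2 - B_{t-1}^2 \; .
$$
Since $M_t \ge a_t$, we have $B_t \le S_{t-1}$. Thus
$b^2 \le 2 S_{t-1} (B_t - B_{t-1})$, and the AM--GM inequality gives
$bd \le \frac{\lambda}{2} S_{t-1} d^2 + \frac{1}{\lambda}(B_t - B_{t-1})$.
Add $(M_t - M_{t-1})d$ to both sides. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:main}]
Let $d_t = \|w_t - w_{t+1}\|$. Using first $(S_t - S_{t-1})R \ge 0$, and
then~\eqref{eq:growth} for $\theta_{t-1}$ multiplied by $S_{t-1}$,
\begin{align*}
F_t(w_{t+1})
& \ge F_{t-1}(w_{t+1}) + \ip{\ell_t}{w_{t+1}} \\
& \ge F_{t-1}(w_t) + \frac{\lambda}{2} S_{t-1} d_t^2
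+ \ip{\ell_t}{w_t} - a_t d_t \; .
\end{align*}
Apply Lemma~\ref{lemma:delete} with $d = d_t$ and sum over $t = 1,\dots,T$.
As $F_0 = 0$ and $F_T(w_{T+1}) \le F_T(u)$, we obtain
\begin{equation}
\label{eq:master}
\Regret_T(u) \le R(u) S_T + \frac{B_T}{\lambda} + M_T \max_{t \le T} d_t \; .
\end{equation}

It remains to bound $d_t$. Adding~\eqref{eq:growth} for
$(\theta,y) = (\theta_{t-1}, w_{t+1})$ and for $(\theta,y) = (\theta_t, w_t)$
gives $\lambda d_t^2 \le \ip{\theta_t - \theta_{t-1}}{w_t - w_{t+1}}$. Hence
$$
\lambda d_t \le \|\theta_t - \theta_{t-1}\|_*
= \left\| \frac{\ell_t}{S_t}
- \left( 1 - \frac{S_{t-1}}{S_t} \right) \theta_{t-1} \right\|_*
\le 1 + \sqrt{t-1} \; ,
$$
because $\|L_{t-1}\|_* \le \sqrt{t-1}\, S_{t-1}$ by Cauchy--Schwarz. Also
$d_t \le D$, so
$d_t \le \frac{1}{\lambda} + \min\{\frac{\sqrt{T-1}}{\lambda}, D\}$.
Substitute this into~\eqref{eq:master} and use
$B_T + M_T \le \sqrt{2(B_T^2 + M_T^2)} = \sqrt{2}\, S_T$. \qed
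\end{proof}

\section{Lower Bound}
\label{section:lower}

Two one-dimensional examples show that the proof loses little.

\begin{proposition}[Lower Bound on the Constants]
Suppose that Theorem~\ref{theorem:main} holds with absolute constants $c_1$ in
place of $\sqrt{2}$ and $c_2$ in front of the minimum. Then $c_1 \ge 1$ and
$c_2 \ge 1$.
\end{proposition}

\begin{proof}
Take $V = \R$, $R(w) = w^2/2$, $\lambda = 1$ and $u = 0$.

Let $K = \R$, $\ell_1 = \dots = \ell_{T-1} = -\varepsilon < 0$ and
$\ell_T = 1$. Then $w_t = \sqrt{t-1}$ for $t \le T$. Letting
$\varepsilon \to 0$ gives $\sqrt{T-1} \le c_1 + c_2 \sqrt{T-1}$ for every $T$,
so $c_2 \ge 1$.

Let $K = [-1,1]$ and $\ell_t = (-1)^t$. Then $w_t = 0$ for odd $t$ and
$w_t = 1/\sqrt{t-1}$ for even $t$. For even $T$ the regret is
$\sum_{k=1}^{T/2} (2k-1)^{-1/2} \ge \sqrt{T+1} - 1$, while the bound is
$c_1 \sqrt{T} + O(1)$. So $c_1 \ge 1$. \qed
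\end{proof}

The second constant of Theorem~\ref{theorem:main} is therefore optimal. When
the minimum equals $D$, inequality~\eqref{eq:master} gives both constants
equal to $1$. We leave open whether $\sqrt{2}$ can be replaced by $1$ in
general.

\begin{thebibliography}{99}

\bibitem{AZKD24}
K.~Ahn, Z.~Zhang, Y.~Kook, and Y.~Dai.
Understanding Adam optimizer via online learning of updates: Adam is FTRL in
disguise. In \emph{ICML}, 2024. arXiv:2402.01567.

\bibitem{ACG02}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{J. Comput. Syst. Sci.}, 64(1):48--75, 2002.

\bibitem{Cutkosky19}
A.~Cutkosky.
Artificial constraints and Lipschitz hints for unconstrained online learning.
arXiv:1902.09013, 2019.

\bibitem{vanErven21}
T.~van Erven.
Why FTRL is better than online mirror descent. Blog post, 2021.

\bibitem{McMahan17}
H.~B. McMahan.
A survey of algorithms and analysis for adaptive online learning.
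\emph{J. Mach. Learn. Res.}, 18, 2017. arXiv:1403.3465.

\bibitem{Nguyen25}
Q.~Nguyen.
How to set $\beta_1, \beta_2$ in Adam: An online learning perspective.
arXiv:2510.03478, 2025.

\bibitem{Orabona19}
F.~Orabona.
Online learning: A modern introduction using convex optimization.
arXiv:1912.13213.

\bibitem{OP15}
F.~Orabona and D.~P\'al.
Scale-free algorithms for online linear optimization.
In \emph{ALT}, 2015. arXiv:1502.05744.

\bibitem{OP18}
F.~Orabona and D.~P\'al.
Scale-free online learning.
\emph{Theor. Comput. Sci.}, 716:50--69, 2018. arXiv:1601.01974.

\bibitem{REGK14}
S.~de Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen.
Follow the leader if you can, hedge if you must.
\emph{J. Mach. Learn. Res.}, 15:1281--1316, 2014.

\bibitem{XZZZ26}
Y.-F. Xie, Y.-J. Zhang, P.~Zhao, and Z.-H. Zhou.
Dynamic regret via discounted-to-dynamic reduction with applications to curved
losses and Adam optimizer. arXiv:2602.08372, 2026.

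\bibitem{ZJCZ26}
Y.~Zhao, A.~Jacobsen, N.~Cesa-Bianchi, and P.~Zhao.
Gradient-variation regret bounds for unconstrained online learning.
arXiv:2604.11151, 2026.

\end{thebibliography}

\appendix

\section{Proof for Bounded Decision Sets}
\label{section:corollary}

\begin{proof}[of Corollary~\ref{corollary:bounded}]
By~\eqref{eq:growth} for $f$ with $\theta = 0$, every point of $K$ lies within
distance $\sqrt{2\rho}$ of the minimizer of $f$. So $d_t \le D \le \sqrt{8\rho}$.
Here $\lambda = 1/\sqrt{\rho}$ and $R(u) \le \sqrt{\rho}$. By~\eqref{eq:master}
and Cauchy--Schwarz,
$$
\Regret_T(u) \le \sqrt{\rho} \left( S_T + B_T + \sqrt{8}\, M_T \right)
\le \sqrt{\rho} \left( S_T + 3\sqrt{B_T^2 + M_T^2} \right)
= 4 \sqrt{\rho}\, S_T \; .
$$
\qed
\end{proof}

\section{Proof for AdaFTRL}
\label{section:ada}

For completeness we also prove the bound on \textsc{AdaFTRL},
\cite[Theorem~1]{OP15}. The argument is the squaring trick from the analysis
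of AdaHedge~\cite{REGK14}, and we claim no novelty for it.

Let $R$ be as in Theorem~\ref{theorem:main}, and let $K$ and $R$ be bounded.
Put $\Delta_0 = 0$ and $G_t(w) = \ip{L_t}{w} + \Delta_t R(w)$. The algorithm
predicts a minimizer $w_t$ of $G_{t-1}$, with ties broken by the value of $R$.
It then sets $\Delta_t = \Delta_{t-1} + \delta_t$, where
$$
\delta_t = \max_{w \in K}
\left( \ip{\ell_t}{w_t - w} + G_{t-1}(w_t) - G_{t-1}(w) \right) \ge 0 \; .
$$
This is the increment used in~\cite{OP15}, namely the Bregman divergence of
$(\Delta_{t-1}R)^*$ between $-L_t$ and $-L_{t-1}$, with the conjugate written
out. Since $R$ is bounded, the formula also agrees with the limit by which
that paper defines the case $\Delta_{t-1} = 0$.

\begin{theorem}[Regret of \textsc{AdaFTRL}]
For all $u \in K$, we have
$\Regret_T(u) \le (1 + R(u)) \sqrt{D^2 + 1/\lambda}\; S_T$.
\end{theorem}

The bound in~\cite{OP15} follows, because
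$D^2 + 1/\lambda \le 3 \max\{D^2, 1/(2\lambda)\}$.

\begin{proof}
By $R \ge 0$ and the definition of $\delta_t$,
$$
G_t(w_{t+1}) \ge G_{t-1}(w_{t+1}) + \ip{\ell_t}{w_{t+1}}
\ge G_{t-1}(w_t) + \ip{\ell_t}{w_t} - \delta_t \; .
$$
Summing and using $G_T(w_{T+1}) \le G_T(u)$ gives
$\Regret_T(u) \le (1 + R(u)) \Delta_T$. By~\eqref{eq:growth}, or by minimality
of $w_t$ if $\Delta_{t-1} = 0$, we have
$\delta_t \le a_t d - \frac{\lambda}{2} \Delta_{t-1} d^2$ for some
$d \in [0,D]$. So $\delta_t \le D a_t$ and
$2 \Delta_{t-1} \delta_t \le a_t^2/\lambda$. Therefore
$\Delta_T^2 = \sum_{t=1}^T (\delta_t^2 + 2\Delta_{t-1}\delta_t)
\le (D^2 + 1/\lambda) S_T^2$. \qed
\end{proof}

\end{document}
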